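\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\DEh}{\widehat{DE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\allowdisplaybreaks

\title{How well does randomization equalize exposure \\ when infection can recur?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A trial measures the protection that a vaccine gives its recipient only insofar as the two arms are equally exposed. When each subject can be infected once, Bernoulli randomization keeps an effect on infectiousness from masquerading as an effect on susceptibility. This guarantee fails when infection can recur, because subjects are reinfected by people they infected. We determine the worst-case order of the error. The target is the susceptibility effect on the risk difference scale, with exposure held at its realized history. Suppose that subjects are challenged at a bounded rate by sources that are each effectively shared by $d$ subjects, and that a subject's state forgets old challenges, as it does under recovery and waning immunity. Then, under Bernoulli or block randomization of $n\ge d$ subjects with treatment probabilities bounded away from zero and one, the usual contrast between arms estimates this effect with mean absolute error $O(d^{-1/2})$. The bound is uniform over the contact network, the effect of treatment on infectiousness, and the length of follow-up. It requires no stability of the epidemic. A companion inequality gives finite-sample confidence intervals without the forgetting assumption. The rate is sharp: for large $d$ and as $n\to\infty$, no design chosen without knowledge of the network, and no estimator based on the treatments and a binary endpoint, has worst-case error of smaller order. The upper bounds rest on a coupling that compresses the exposure of all subjects into one sparse point process.
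\\[1em]
\noindent \textbf{Keywords}: contagion, direct effect, interference, minimax rate, reinfection, susceptibility effect
\end{abstract}

\section{Introduction}

Many infections that are studied in randomized trials can be acquired repeatedly. Malaria, pneumococcal carriage and gonorrhea are examples, and trials against such infections often compare the prevalence of infection in the two arms after a period of continuing transmission \citep{rinta2009,halloran2010}. The comparison is meant to reveal the ``susceptibility effect'', the change in a person's risk caused by their own treatment at a given exposure to infection \citep{halloran1995,halloran1997}. \citet{greenwood1915} recognized that this interpretation needs equal exposure in the two arms. Exposure is produced by the epidemic after treatment is assigned, however, and randomization does not obviously balance it \citep{struchiner2007}.

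\citet{eck2022} made the difficulty precise in a transmission model in which each subject is infected at most once. They studied the ``direct effect'' of \citet{hudgens2008} for a treatment that alters infectiousness and leaves susceptibility unchanged. The direct effect is then nonzero under block or cluster randomization, and zero under Bernoulli randomization. They conjectured that models with features such as latency, recovery and multiple infection would have the same qualitative implications. Related work describes the bias of risk ratios \citep{morozova2018} and identifies exposure-controlled effects from infection times in independent clusters \citep{cai2021a,cai2021b}, again with one infection per subject. \citet{stensrud2023} identify relative effects without measuring exposure when subjects do not interact.

Reinfection changes the problem. A subject who transmits less seeds fewer infections among their contacts, and is later less exposed to those contacts. The subject's own treatment is now a cause of their own exposure, even when treatments are assigned independently. Feedback of this kind is familiar from the ``direct impacts'' of spatial autoregressions \citep{lesage2009}. In an epidemic it can be amplified, since one transmission may decide whether an outbreak takes off. It is therefore unclear whether a long trial in a connected population measures the susceptibility effect even approximately.

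General results on experiments with interference do not settle this question. They typically limit the number of interfering pairs \citep{savje2021}, confine interference to network neighbors \citep{li2022a,kandiros2026}, or require it to decay with distance \citep{leung2022}, and their estimands do not hold exposure to infection fixed. The closest result known to us is that of \citet{li2022b}. For a binary Markov process on a network of degree $d$, with treatment redrawn in every period, they characterize a long-term direct effect up to an error of order $d^{-1/2}$. They assume that the dynamics of the whole population form a contraction, which for an epidemic means, roughly, that transmission is subcritical.

In this paper we show that no condition on the stability of the epidemic is needed, and that $d^{-1/2}$ is a limit on what a trial with a binary endpoint can resolve. We work in a model where subjects receive infectious challenges from sources whose activity may depend in any way on the treatments and on the past. We first bound the difference between the usual estimator and the susceptibility effect at the realized exposure, in finite samples (Theorem \ref{thm:finite}). If challenge rates are bounded, sources are shared by $d\le n$ subjects, and individual subjects forget old challenges, the error under Bernoulli or block randomization with fixed treatment probabilities is $O(d^{-1/2})$ for every length of follow-up (Theorem \ref{thm:uniform}). We then show that a seasonal epidemic with reinfection has bias of this order under Bernoulli randomization (Proposition \ref{prop:season}). Finally, when the network is unknown and only treatments and a binary endpoint are recorded, no other design or estimator improves the worst-case order in large trials (Theorem \ref{thm:minimax}).

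\section{Setting}

Consider $n$ subjects followed over the period $[0,T]$. The treatment vector $\X=(X_1,\ldots,X_n)\in\{0,1\}^n$ is assigned at time $0$. Subject $j$ has an outcome $Y_j\in[0,1]$, such as infection status at $T$. Infection comes from \emph{sources} $k=1,\ldots,m$. These may be the subjects themselves, people outside the trial, or reservoirs such as mosquito populations. Let $W_k(t)\in[0,1]$ be the infectiousness of source $k$ at time $t$, relative to its maximum. An additional source $0$, with $W_0\equiv1$, represents exogenous infection. We call $\W=\{W_k(t)\}$ the \emph{exposure history}. It is not observed.

\subsection{Target parameter: susceptibility effect at the realized exposure}

Let $\overline Y_j(x,\w)$ be the expected outcome of subject $j$ when their treatment is set to $x$ and the exposure history is set to a fixed path $\w$. Section \ref{sec:approach} gives a formula for it. Write $\overline Y(x,\w)=n^{-1}\sum_j\overline Y_j(x,\w)$. The susceptibility effect is
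\begin{equation}
SE=\overline Y(1,\W)-\overline Y(0,\W).
\label{eq:se}
\end{equation}
This is the risk difference version of the exposure-controlled contrast in \citet{halloran1997} and \citet{eck2022}, evaluated at the history that occurred. It is random, because the epidemic is. \citet{cai2021b} instead average over a history in which the subject cannot transmit. If treatment does not change how any subject responds to a given exposure, then $SE=0$ identically, whatever treatment does to infectiousness. An effect on the duration of a subject's own infections counts as part of $SE$.

\subsection{The direct effect and its estimator}

Let $p_j=\Pr(X_j=1)$, and suppose that $p\le p_j\le1-p$ for some $p\in(0,1/2]$. Define
\[
\DEh=\frac1n\sum_{j=1}^n\omega_jY_j,\qquad \omega_j=\frac{X_j}{p_j}-\frac{1-X_j}{1-p_j}.
\]
Its expectation is $DE=n^{-1}\sum_jDE_j$, where $DE_j=\E[Y_j\mid X_j=1]-\E[Y_j\mid X_j=0]$. This is the direct effect of \citet{hudgens2008}, with subjects weighted equally.

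\subsection{Randomization designs}

Apart from $p$, the design enters our upper bounds through one number.

\begin{defn}[Design constant]
A design has constant $s\ge1$ if, for all real $u_1,\ldots,u_n$,
\[
\E\exp\Big[\sum_ju_j(X_j-p_j)\Big]\le\exp\Big[\frac s8\sum_ju_j^2\Big].
\]
\label{defn:design}
\end{defn}

Bernoulli randomization has $s=1$ by the lemma of \citet{hoeffding1963}. Block randomization, which treats a uniformly chosen subset of fixed size in each block independently, has $s=2$. To see this, separate the positive and negative $u_j$ by the Cauchy--Schwarz inequality. The assignments are negatively associated \citep{joagdev1983}, so each of the two factors is at most its value under independence. Cluster randomization has $s$ equal to the largest cluster size, by Hoeffding's lemma for cluster totals and the Cauchy--Schwarz inequality.

\section{Approach}
\label{sec:approach}

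We separate the way a subject responds to exposure from the way the population generates it. Let $U_1,\ldots,U_n$ be independent variables, independent of $\X$ and not necessarily identically distributed. The variable $U_j$ contains the baseline state and all internal randomness of subject $j$, such as recovery clocks. Let $(\mathcal F_t)$ be a filtration in which $\X$ and the $U_j$ are $\mathcal F_0$-measurable.

A \emph{challenge} is a point $z=(t,k,v)\in(0,T]\times\{0,\ldots,m\}\times[0,1]$. It records a time, a source, and a uniform mark that can be used to decide whether infection follows. A \emph{configuration} is a finite set of challenges. We write unions as sums, and $c^{<t}$, $c^{\le t}$, $c^{>t}$ for the restrictions of a configuration $c$ in time.

\begin{defn}[Challenge model]
The challenges to subject $j$ form an adapted point process $N_j$, and no two challenges in the population are simultaneous. The $(\mathcal F_t)$-compensator of $N_j$ is $\nu_j^{\W}$, where
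\begin{equation}
\nu_j^{\w}(\mathrm dt,\{k\},\mathrm dv)=a_{jk}(t)\,w_k(t)\dd t\dd v .
\label{eq:model}
\end{equation}
The contact rates $a_{jk}(t)\ge0$ are deterministic, measurable and bounded, and each $W_k$ is predictable. The outcome is $Y_j=\varphi_j(X_j,U_j,N_j)$ for a measurable function $\varphi_j$ with values in $[0,1]$.
\label{defn:model}
\end{defn}

When the history is fixed at $\w$, the challenges form a Poisson process $\Pi_j^{\w}$ with intensity $\nu_j^{\w}$, independent of $U_j$. Thus $\overline Y_j(x,\w)=\E\,\varphi_j(x,U_j,\Pi_j^{\w})$.

The functions $\varphi_j$ are unrestricted. They allow latency, recovery, immunity, unmeasured frailty, and leaky, all-or-none or waning protection. Several strains are accommodated by making each person--strain pair a source. The process $\W$ is also unrestricted, and may reflect infectiousness effects, isolation of cases, or a public health response. Shared baseline factors that are independent of $\X$ can be conditioned on.

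For example, \citet{eck2022} give a susceptible subject the hazard
\begin{equation}
e^{x_j\beta+\eta_j}\Big(\alpha+\sum_{k\ne j}y_k(t-)\,e^{x_k\gamma+\xi_k}\Big),
\label{eq:haz}
\end{equation}
where $y_k$ indicates current infection and the sum runs over the cluster of $j$. Write $\beta_+=\max(\beta,0)$ and $\gamma_+=\max(\gamma,0)$. We recover \eqref{eq:haz} by taking $a_{j0}=\alpha e^{\beta_++\eta_j}$, $a_{jk}=e^{\beta_++\gamma_++\eta_j+\xi_k}$ for distinct members of a cluster, and $W_k(t)=y_k(t-)e^{x_k\gamma-\gamma_+}$. A challenge infects a susceptible subject when $v\le e^{x_j\beta-\beta_+}$. Letting infected subjects become susceptible again at a rate $\mu>0$ gives the susceptible-infective-susceptible (SIS) version of \eqref{eq:haz}.

Three summaries of a challenge model appear in the results. The first describes the network.

\begin{defn}[Sharing of sources]
Let $\bar a_k(t)=\max_ja_{jk}(t)$, $K(t_0)=\sum_{k=1}^m\int_{t_0}^T\bar a_k(t)\dd t$, and $K=K(0)$. Contacts are \emph{$(M,d)$-diffuse} if, for all $j$ and $t$,
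\[
\sum_{k=0}^ma_{jk}(t)\le M\qquad\text{and}\qquad\sum_{k=1}^m\bar a_k(t)\le\frac{nM}{d}.
\]
\end{defn}

If the sources are the $n$ subjects, the second condition holds whenever no single contact rate exceeds $M/d$. It covers clusters of size $d$ and arbitrary networks of degree $d$ with rates scaled in this way. For diffuse contacts, $K/n\le MT/d$.

The second summary counts infections. Call a challenge $z\in N_j$ at time $t$ \emph{inert} if
\[
\varphi_j(X_j,U_j,N_j^{<t}+z+c)=\varphi_j(X_j,U_j,N_j^{<t}+c)
\]
for every configuration $c$ on $(t,T]$. Let $J$ be any random variable that is at least the number of challenges in the trial that are not inert. The total number of challenges always qualifies. If a challenge that fails to infect leaves no trace, we may take $J$ to be the total number of infections.

The third summary describes how long a single subject remembers a challenge when their later exposure is held fixed.

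\begin{defn}[Memory]
Given $M$, let $L=\lceil MT\rceil$ and $t_l=\max(T-l/M,0)$. Suppose that for $0\le l<L$ there are measurable functions $g_{jl}$ such that
\[
\E\big|\varphi_j\big(x,u,c+(\Pi_j^{\w})^{>t_l}\big)-\varphi_j\big(x,u,c'+(\Pi_j^{\w})^{>t_l}\big)\big|\le g_{jl}(u)
\]
for all $x$, $u$, $\w$ and all configurations $c,c'$ on $(0,t_l]$. With $g_l=n^{-1}\sum_j\E\,g_{jl}(U_j)$, the \emph{memory constant} is $G=1+\sum_{l=1}^L\sqrt{l\,g_{l-1}}$.
\label{defn:memory}
\end{defn}

Standard models of recurrent infection have bounded memory. Call a subject \emph{cyclic} if they move through states $0,1,\ldots,q,0,\ldots$ as follows. In the susceptible state $0$, a challenge may move them to state $1$, according to a rule that depends on the challenge, their treatment and $U_j$. In a state $i\ge1$, challenges have no effect, and they advance when a Poisson clock for that state rings. The clocks belong to $U_j$, are independent across states, and have rates at least $\mu>0$. The two treatments may use identical or independent clocks. The case $q=1$ is SIS, and $q=3$ adds latency and temporary immunity.

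\begin{lem}[Memory of cyclic subjects]
Suppose that subjects are cyclic, $\sum_{k=0}^ma_{jk}\le M$, and $Y_j$ is a function of the states of $j$ during $[T-D,T]$. Then $G$ can be bounded in terms of $q$, $\mu/M$ and $MD$ alone.
\label{lem:memory}
\end{lem}

\begin{proof}
Call an interval $(t_i,t_{i-1}]$ of length $1/M$ \emph{good} if, for both treatments and each $r\le q$, clock $r$ rings in the $r$th of its $q$ equal parts. Intervals are good independently, each with probability at least $\kappa=(1-e^{-\mu/(qM)})^{2q}$. If a good interval contains no challenge, the subject ends it in state $0$, whatever their earlier state. Under $\Pi_j^{\w}$, intervals are free of challenges independently, each with probability at least $1/e$. So we may take $g_{jl}=(1-1/e)^{r_{jl}}$, where $r_{jl}$ counts the good intervals contained in $(t_l,T-D]$. Then $g_l\le(1-\kappa/e)^{\max(l-\lceil MD\rceil,\,0)}$, which bounds the series defining $G$.
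\end{proof}

Bounded memory is a property of one subject. The population may still oscillate, have several equilibria, or depend forever on one early transmission.

\section{Results}

\subsection{The error of a randomized trial under recurrent infection}

We begin with the failure of the Bernoulli guarantee. Without recovery, the quantity in the next statement is zero for every $\gamma$ \citep{eck2022}.

\begin{prop}[DE under Bernoulli randomization with reinfection]
Consider the SIS version of \eqref{eq:haz} with $\alpha>0$, $\beta=0$, and no infections at baseline. Let $Y_j$ be infection status at $T>0$, and let the cluster of $j$ have at least two members. Under Bernoulli randomization, $DE_j$ has the same sign as $\gamma$, although $SE=0$.
\label{prop:echo}
\end{prop}

\noindent The next two results bound every discrepancy of this kind.

\begin{thm}[Finite-sample bound]
Consider any challenge model and any design with constant $s$. For fixed $\lambda\in(0,1/2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
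\begin{equation}
|\DEh-SE|\le\frac1{pn}\left[\lambda(J+2sn)+\frac{K+\log(2/\delta)}{\lambda}\right].
\label{eq:tail}
\end{equation}
Moreover,
\begin{equation}
\E|\DEh-SE|\le\frac2p\sqrt{\Big(\frac{\E J}{n}+2s\Big)\frac{K+1}{n}} .
\label{eq:mean}
\end{equation}
\label{thm:finite}
\end{thm}

\noindent Inequality \eqref{eq:tail} is a confidence interval for $SE$ from a single epidemic. It requires upper bounds on $K$ and $J$, and no other knowledge of the network or the dynamics. These quantities grow with $T$. Bounded memory removes that dependence.

\begin{thm}[Bound uniform in time]
Consider a challenge model with $(M,d)$-diffuse contacts and memory constant $G$, and a design with constant $s$. Then
\[
\E|\DEh-SE|\le\frac{4G}{p}\sqrt{s\Big(\frac1d+\frac1n\Big)} .
\]
\label{thm:uniform}
\end{thm}

\noindent One subject supplies only a fraction of order $1/d$ of each contact's exposure, so a bias of order $1/d$ might be expected. An epidemic near its threshold produces more.

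\begin{prop}[Bias of order $d^{-1/2}$]
There is a constant $c_0>0$ with the following property. For every sufficiently large $d$ and every $\pi\in(0,1)$, there is an SIS epidemic in clusters of size $d$, with recovery rate $1$, $\beta=0$, $e^\gamma=0.9$, and $(4,d)$-diffuse contacts whose intensity changes once between seasons, such that Bernoulli($\pi$) randomization gives $DE\le-c_0/\sqrt d$. The outcome is infection status at a time of order $\sqrt d$.
\label{prop:season}
\end{prop}

\noindent Could a different design or analysis do better? For $T\ge1$, let $\mathcal C(n,d,T)$ be the class of challenge models with the following properties. Contacts are $(4,d)$-diffuse. Subjects are SIS with recovery rate $1$, and a challenge infects a susceptible subject with treatment $x$ when $v\le\sigma_x(t)$, for functions $\sigma_0,\sigma_1$ with values in $[0,1]$. The outcome $Y_j$ indicates that $j$ is infected at some time in $[T-1,T]$. Define the minimax error
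\[
\mathcal R(n,d,T)=\inf_{\text{design}}\ \inf_{\widehat S}\ \sup_{\mathcal C(n,d,T)}\E|\widehat S(\X,\Y)-SE| ,
\]
where the infima run over all distributions for $\X$ and all estimators based on $\X$ and $\Y=(Y_1,\ldots,Y_n)$.

\begin{thm}[Minimax rate]
There are absolute constants $c_1,C_1>0$ such that $\mathcal R(n,d,T)\le C_1/\sqrt d$ for all $n\ge d$ and $T\ge1$, and such that for every sufficiently large integer $d$ there is a follow-up time $T_d=O(\sqrt d)$ with
\[
\liminf_{n\to\infty,\ d\mid n}\mathcal R(n,d,T_d)\ge\frac{c_1}{\sqrt d}.
\]
The upper bound is attained by $\DEh$ under Bernoulli($1/2$) randomization.
\label{thm:minimax}
\end{thm}

\subsection{A shared coupling of exposures}

The obstacle to proving Theorems \ref{thm:finite} and \ref{thm:uniform} is that $\W$ depends on the treatments and on every earlier infection, so we cannot condition on it. We instead represent the effect of $\W$ on all subjects through a single sparse point process. This process has so few points that it can carry little information about the trial.

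For a history $\w$, let $\rho_{\w}$ be the law of a Poisson process $b$ of points $(t,k,v,v')$, with $v,v'\in[0,1]$ and intensity $\bar a_k(t)w_k(t)\dd t\dd v\dd v'$. Each point is a broadcast from source $k$ that is offered to all subjects at once. Subject $j$ receives the configuration
\[
b_j=\{(t,k,v):\ (t,k,v,v')\in b,\ \ v'\bar a_k(t)<a_{jk}(t)\}.
\]
Using one random stream for many samples is the device of correlated sampling \citep{broder1997}. Let $\rho_{\mathbf 1}$ be the law obtained when all $w_k\equiv1$.

\begin{lem}[Shared coupling]
Under $\rho_{\w}$, each $b_j$ has the law of $\Pi_j^{\w}$. For the points after time $t_0$, the relative entropy of $\rho_{\w}$ with respect to $\rho_{\mathbf 1}$ is at most $K(t_0)$.
\label{lem:coupling}
\end{lem}

\begin{proof}
The first claim is Poisson thinning. By the formula for the likelihood ratio of two Poisson processes, the relative entropy is
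\[
\sum_{k=1}^m\int_{t_0}^T\bar a_k(t)\,[w_k(t)\log w_k(t)-w_k(t)+1]\dd t .
\]
The bracket lies in $[0,1]$.
\end{proof}

The $b_j$ are strongly dependent, unlike the real challenges. This does no harm, because $SE$ involves one subject at a time. The next lemma compares the real challenges with Poisson ones. It is a pathwise form of the Clark--Ocone formula \citep{last2011}.

\begin{lem}[Pathwise expansion]
Fix $j$ and $\w$, and write $\Pi=\Pi_j^{\w}$ and $\nu=\nu_j^{\w}$. Let $\varphi$ be bounded and measurable, and let $c$ be a fixed configuration with distinct times. Then
\[
\varphi(c)-\E\varphi(\Pi)=\int\E\big[\varphi(c^{<t}+z+\Pi^{>t})-\varphi(c^{<t}+\Pi^{>t})\big]\,(c-\nu)(\mathrm dz),
\]
where $t$ is the time of $z$ and $c$ is regarded as a counting measure.
\label{lem:path}
\end{lem}

\begin{proof}
Let $H(t)=\E\varphi(c^{\le t}+\Pi^{>t})$, so that $H(0)=\E\varphi(\Pi)$ and $H(T)=\varphi(c)$. Since $\nu$ has no atoms in time, the jump of $H$ at a point $z\in c$ equals the integrand at $z$. Suppose that $(t',t'']$ contains no point of $c$, and put $c'=c^{\le t'}$. Removing the points of $\Pi$ in this interval in order of time gives
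\[
\varphi(c'+\Pi^{>t'})-\varphi(c'+\Pi^{>t''})=\sum_{z\in\Pi:\ t'<t\le t''}\big[\varphi(c'+z+\Pi^{>t})-\varphi(c'+\Pi^{>t})\big].
\]
The Mecke equation \citep[Theorem 4.1]{last2017} states that $\E\sum_{z\in\Pi}f(z,\Pi)=\int\E f(z,\Pi+z)\,\nu(\mathrm dz)$. Hence $H(t')-H(t'')$ is the integral of the integrand against $\nu$ over $(t',t'']$. Summing the jumps and the changes between them proves the identity.
\end{proof}

For fixed broadcasts, the error will be a sum of baseline and martingale terms of the following form.

\begin{lem}[Exponential bound]
Let $f_j(x,u)$ be deterministic functions and let $h_j(z)$ be predictable, all with values in $[-1,1]$. Define
\begin{align*}
Z&=p\sum_j\Big\{\omega_jf_j(X_j,U_j)-\E[f_j(1,U_j)-f_j(0,U_j)]\Big\}+p\sum_j\omega_j\int h_j\dd(N_j-\nu_j^{\W}),\\
V&=s\sum_j\sum_{x=0}^1\E|f_j(x,U_j)|+\sum_j\int|h_j|\dd N_j .
\end{align*}
Then $\E\exp(\lambda Z-\lambda^2V)\le1$ for $|\lambda|\le1/2$.
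\label{lem:exp}
\end{lem}

\begin{proof}
Write $Z=Z'+Z''$ and $V=V'+V''$ for the two sums in each definition, and note that $|p\omega_j|\le1$. Since challenges are not simultaneous,
\[
\mathcal E=\prod_j\Big\{\exp\Big(-\lambda p\omega_j\int h_j\dd\nu_j^{\W}\Big)\prod_{z\in N_j}\big(1+\lambda p\omega_jh_j(z)\big)\Big\}
\]
is the terminal value of a nonnegative local martingale that starts at $1$ \citep[Chapters VI and VIII]{bremaud1981}. For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. Therefore
\[
\E[\exp(\lambda Z''-\lambda^2V'')\mid\mathcal F_0]\le\E[\mathcal E\mid\mathcal F_0]\le1 .
\]

It remains to treat the $\mathcal F_0$-measurable term $Z'$. Let $\psi_j(x)=\E f_j(x,U_j)$, $r_j=\sum_x\E|f_j(x,U_j)|\le2$, and $A_j=p\omega_jf_j(X_j,U_j)$. Given $\X$, the $A_j$ are independent and $\E[A_j^2\mid\X]\le r_j$. Also
\[
\E[A_j\mid\X]-p[\psi_j(1)-\psi_j(0)]=u_j(X_j-p_j),\qquad u_j=\frac{p\,\psi_j(1)}{p_j}+\frac{p\,\psi_j(0)}{1-p_j},
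\]
and $u_j^2\le r_j^2\le2r_j$. Using $e^y\le1+y+\frac34y^2$ for $|y|\le1/2$, and then Definition \ref{defn:design},
\[
\E e^{\lambda Z'}\le\exp\Big(\tfrac34\lambda^2\sum_jr_j\Big)\,\E\exp\Big(\lambda\sum_ju_j(X_j-p_j)\Big)\le\exp\Big(\frac{3+s}{4}\lambda^2\sum_jr_j\Big)\le e^{\lambda^2V'}.\qedhere
\]
\end{proof}

The last tool passes from fixed broadcasts to broadcasts drawn from $\rho_{\W}$. It is the change of measure used in PAC-Bayesian learning theory \citep{catoni2007,seldin2012}, with the epidemic in the role of the learning algorithm.

\begin{lem}[Change of measure]
Let $Z^b$ and $V^b$ be as in Lemma \ref{lem:exp}, for functions $f_j^b$ and $h_j^b$ that are jointly measurable and depend on $b$ only through its points after time $t_0$. Put $\overline Z=\int Z^b\rho_{\W}(\mathrm db)$ and $\overline V=\int V^b\rho_{\W}(\mathrm db)$. Then
\begin{equation}
\E\exp(\lambda\overline Z-\lambda^2\overline V)\le e^{K(t_0)}\qquad\text{for }|\lambda|\le1/2 .
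\label{eq:pac}
\end{equation}
If also $\E\overline V\le B$ and $\E|\overline Z|\le B$, then $\E|\overline Z|\le2\sqrt{B\,(K(t_0)+1)}$.
\label{lem:pac}
\end{lem}

\begin{proof}
For each realization of the trial, $F(b)=\lambda Z^b-\lambda^2V^b$ is a bounded function of $b$. Jensen's inequality gives $\int F\dd\rho\le\mathrm{KL}(\rho\,\|\,\rho')+\log\int e^F\dd\rho'$ for any laws $\rho$ and $\rho'$. By Lemma \ref{lem:coupling}, in every realization,
\[
\exp(\lambda\overline Z-\lambda^2\overline V)\le e^{K(t_0)}\int\exp(\lambda Z^b-\lambda^2V^b)\,\rho_{\mathbf 1}(\mathrm db).
\]
The law $\rho_{\mathbf 1}$ is not random. Fubini's theorem and Lemma \ref{lem:exp} now give \eqref{eq:pac}.

Add \eqref{eq:pac} for $\lambda$ and $-\lambda$, and apply Jensen's inequality. This gives $\E|\overline Z|\le\lambda B+(K(t_0)+1)/\lambda$ for $0<\lambda\le1/2$. If $B\ge4(K(t_0)+1)$, take $\lambda^2=(K(t_0)+1)/B$. Otherwise the claim follows from $\E|\overline Z|\le B$.
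\end{proof}

\subsection{Proofs and consequences}

\begin{proof}[Proof of Proposition \ref{prop:echo}]
Fix the treatments of the subjects other than $j$. Construct the epidemic from independent Poisson processes of exogenous infections, recoveries, and transmission arrows between ordered pairs \citep{harris1978}. Infection status at $T$ is nondecreasing in the set of arrows. Suppose that $\gamma<0$. Since $\beta=0$, treating $j$ amounts to deleting each arrow out of $j$ independently with probability $1-e^\gamma$. So treating $j$ cannot increase $Y_j$.

Let $k$ be another member of the cluster. With positive probability, exactly four events occur in the cluster before $T$, in this order: exogenous infection of $j$, an arrow from $j$ to $k$ that treatment deletes, recovery of $j$, and an arrow from $k$ to $j$. Then $Y_j=1$ if and only if $j$ is untreated. Hence treatment strictly lowers $\E Y_j$. Under Bernoulli randomization the other treatments are independent of $X_j$, and averaging over them gives $DE_j<0$. For $\gamma>0$, exchange the roles of the two treatments. For $\gamma=0$, the two processes coincide.
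\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
For each fixed $b$, define
\begin{equation}
\begin{split}
f_j^b(x,u)&=\varphi_j(x,u,b_j),\\
h_j^b(z)&=\varphi_j(X_j,U_j,N_j^{<t}+z+b_j^{>t})-\varphi_j(X_j,U_j,N_j^{<t}+b_j^{>t}).
\end{split}
\label{eq:fh}
\end{equation}
The function $h_j^b$ is predictable, because $b$ is fixed and only the challenges strictly before $t$ enter. Let $\widetilde Y_j=\int f_j^b(X_j,U_j)\rho_{\W}(\mathrm db)$. Lemma \ref{lem:path} holds for every $\w$ and $c$, so we may apply it to the realized $\W$ and $N_j$. Together with Lemma \ref{lem:coupling}, it gives
\[
\int\Big[\int h_j^b\dd(N_j-\nu_j^{\W})\Big]\rho_{\W}(\mathrm db)=Y_j-\widetilde Y_j .
\]
Lemma \ref{lem:coupling} also shows that the $\rho_{\W}$-average of the deterministic function $b\mapsto\E f_j^b(x,U_j)$ is $\overline Y_j(x,\W)$. Therefore
\begin{equation}
\overline Z=p\sum_j\Big\{\omega_j\widetilde Y_j-\overline Y_j(1,\W)+\overline Y_j(0,\W)+\omega_j(Y_j-\widetilde Y_j)\Big\}=np\,(\DEh-SE).
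\label{eq:identity}
\end{equation}
Since $h_j^b$ vanishes at inert challenges, $\overline V\le2sn+J$. Markov's inequality, applied to \eqref{eq:pac} with $t_0=0$ and with $\pm\lambda$, gives \eqref{eq:tail}. Finally, $|\overline Z|\le n(1+p)\le2sn$. So the second part of Lemma \ref{lem:pac} applies with $B=2sn+\E J$, and gives \eqref{eq:mean}.
\end{proof}

\noindent To remove the dependence on $T$, we split the error according to how far back in time it originates. The entropy cost grows linearly with this lag, while the variance decays.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $f_{j0}^b(x,u)=\varphi_j(x,u,\emptyset)$ and $h_{j0}^b=0$. For $l=1,\ldots,L$, let
\[
f_{jl}^b(x,u)=\varphi_j(x,u,b_j^{>t_l})-\varphi_j(x,u,b_j^{>t_{l-1}}),\qquad h_{jl}^b(z)=h_j^b(z)\,\ind{t_l<t\le t_{l-1}} .
\]
These functions depend on $b$ only after time $t_l$, and they sum over $l$ to the functions in \eqref{eq:fh}. Let $\overline Z_l$ and $\overline V_l$ be the corresponding quantities in Lemma \ref{lem:pac}. By \eqref{eq:identity}, $np(\DEh-SE)=\sum_{l=0}^L\overline Z_l$.

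Fix $l\ge1$. Each of $f_{jl}^b$ and $h_{jl}^b$ compares $\varphi_j$ at two configurations that agree with $b_j$ after time $t_{l-1}$. Under $\rho_{\w}$, the points after $t_{l-1}$ are independent of the earlier points. Conditioning on the earlier points and using Definition \ref{defn:memory}, we find that for every $\w$,
\[
\int|f_{jl}^b(x,u)|\,\rho_{\w}(\mathrm db)\le g_{j,l-1}(u),\qquad\int|h_{jl}^b(z)|\,\rho_{\w}(\mathrm db)\le g_{j,l-1}(U_j).
\]
The measure $\nu_j^{\W}$ gives mass at most $1$ to the period $(t_l,t_{l-1}]$. So, given $\mathcal F_0$, the expected number of challenges to $j$ in this period is at most $1$. Bounding each term in the definitions of $V$ and $Z$ yields
\[
\E\overline V_l\le(2s+1)\,ng_{l-1},\qquad\E|\overline Z_l|\le(1+2p+2)\,ng_{l-1}.
\]
Both are at most $B=4sng_{l-1}$. Since contacts are diffuse, $K(t_l)\le nl/d$. Lemma \ref{lem:pac} gives
\[
\E|\overline Z_l|\le2\sqrt{4sng_{l-1}\Big(\frac{nl}d+1\Big)}\le4n\sqrt{l\,g_{l-1}}\,\sqrt{s\Big(\frac1d+\frac1n\Big)} .
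\]
For $l=0$ we use $B=2sn$ and $K(T)=0$, which gives $\E|\overline Z_0|\le2\sqrt{2sn}\le4n\sqrt{s/n}$. Summing over $l$ completes the proof.
\end{proof}

\noindent Proposition \ref{prop:season} and Theorem \ref{thm:minimax} are proved in Sections \ref{sec:season} and \ref{sec:minimax}. We close this section with two consequences. The first follows directly from Theorem \ref{thm:uniform} and Lemma \ref{lem:memory}.

\begin{cor}[DE for cyclic subjects]
Suppose that contacts are $(M,d)$-diffuse with $d\le n$, the conditions of Lemma \ref{lem:memory} hold, and treatment is Bernoulli or block randomized. Then
\[
|DE-\E[SE]|\le\E|\DEh-SE|\le C/\sqrt d
\]
for every $T$, where $C$ depends only on $p$, $q$, $\mu/M$ and $MD$. In particular, $DE$ has the sign of $\E[SE]$ whenever $|\E[SE]|>C/\sqrt d$.
\label{cor:cyclic}
\end{cor}

\noindent The second gives a one-sided statement about the susceptibility hazard ratio $e^\beta$. Let $\widehat Y(1)=n^{-1}\sum_jX_jY_j/p_j$ and $\widehat Y(0)=n^{-1}\sum_j(1-X_j)Y_j/(1-p_j)$.

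\begin{cor}[Lower confidence limit for efficacy]
Consider a challenge model with SIS subjects whose baseline state and recovery are unaffected by treatment, and whose hazard of infection is multiplied by $e^\beta$ under treatment. Let $Y_j$ be infection status at $T$, and let $\Delta$ be the right side of \eqref{eq:tail}. With probability at least $1-2\delta$,
\[
\min(1,e^\beta)\,\big(\widehat Y(0)-\Delta\big)\le\widehat Y(1)+\Delta .
\]
\end{cor}

\begin{proof}
Fix $\w$ and $U_j$. The probability of infection at $T$ is $1-\chi\exp(-e^{x\beta}\Lambda)$. Here $\Lambda$ is the untreated hazard accumulated since the last ring of the recovery clock, or since time $0$ if it never rings. The factor $\chi$ is $0$ if a baseline infection persists to $T$, and $1$ otherwise. This probability is a nonnegative, nondecreasing, concave function of $e^{x\beta}$. Hence $\overline Y(1,\w)\ge\min(1,e^\beta)\overline Y(0,\w)$. Now apply Theorem \ref{thm:finite} to the outcomes $X_jY_j$ and $(1-X_j)Y_j$.
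\end{proof}

\section{Discussion}

The equal exposure condition of \citet{greenwood1915} can fail under Bernoulli randomization once infection recurs. The qualitative contrast that \citet{eck2022} found between Bernoulli and block designs therefore does not extend to recurrent outcomes. It is replaced by a quantitative statement: with diffuse contacts and bounded memory, both designs balance exposure to order $d^{-1/2}$. The argument can be summarized in three steps.
\begin{enumerate}
\item Feedback biases the comparison only if a subject's exposure carries information about their own treatment or history.
\item Over the period that a subject remembers, the exposures of all $n$ subjects can be generated from about $n/d$ shared broadcasts.
\item These broadcasts carry information of order $1/d$ per subject, which permits a bias of order $d^{-1/2}$ and no more.
\end{enumerate}
None of these steps refers to the dynamics of the epidemic. If whole clusters of size $d$ are randomized, then $s=d$ and the bound is uninformative. This is as it should be, since such a trial compares different epidemics.

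The results have limits. The constants are explicit but conservative. The bounds say little when transmission is dominated by a few close contacts, and Proposition \ref{prop:echo} shows that a bias then exists which does not shrink with the number of clusters. The same mechanism operates when those contacts are not enrolled, so that trial subjects never interfere with one another. We estimate a risk difference at the realized exposure, and obtain only a one-sided bound on the hazard ratio. We do not know whether the factor $\E J/n$ in \eqref{eq:mean} is necessary.

The lower bounds are worst-case statements. They use an epidemic that stays near its threshold for about $\sqrt d$ infectious periods. To defeat designs whose overall coverage is random, the proof of Theorem \ref{thm:minimax} lets transmission respond to the realized coverage. It also uses a time-varying treatment effect. The theorem does not apply to designs that exploit a known network, or to analyses of infection times. Investigators who need a guarantee finer than $d^{-1/2}$ must use information of this kind, or further assumptions, because enrolling more subjects will not provide it.

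\section{Proof of Proposition \ref{prop:season}}
\label{sec:season}

We prove a slightly stronger statement that includes the coverages $\pi=0$ and $\pi=1$. Let $\gamma=\log0.9$. In a cluster of size $d$, let $\xi_1,\ldots,\xi_d$ be independent and uniform on $\{0,\gamma\}$. For $\pi\in[0,1]$, define the relative infectiousness
\[
\theta_k=e^{x_k\gamma+\xi_k}/\kappa_\pi,\qquad\kappa_\pi=0.95\,(1-0.1\pi).
\]
Then $\theta_k\in[4/5,5/4]$. If the $x_k$ are independent Bernoulli($\pi$) variables, the $\theta_k$ are independent with mean $1$ and variance at least $1/500$.

Fix a small $\varepsilon>0$, to be chosen below, and take $d\ge\varepsilon^{-2}$. Put $\tau_1=\varepsilon\sqrt d$ and $\tau=\tau_1+2\log\tau_1$. Let $R(t)=1$ for $t\le\tau_1$, and $R(t)=3/2$ afterward. At baseline, subjects are infected independently with probability $\iota=\varepsilon/\sqrt d$. Infected subjects recover at rate $1$, and each susceptible subject is infected at rate
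\[
F(t)=R(t)S(t),\qquad S(t)=\frac1d\sum_{k=1}^d\theta_ky_k(t).
\]
Note that $F\le15/8$. This is a challenge model with $a_{jk}=4/d$ for distinct members of a cluster and $W_k(t)=R(t)\theta_ky_k(t-)/4$. Its contacts are $(4,d)$-diffuse, and $\beta=0$.

Let $Q_x(\pi)$ be the probability that $y_1(\tau)=1$ when $x_1=x$ and the other treatments are independent Bernoulli($\pi$) variables.

\begin{lem}[Seasonal epidemic]
There are $\varepsilon,c_0>0$ such that, for all sufficiently large $d$ and all $\pi\in[0,1]$,
\[
Q_0(\pi)-Q_1(\pi)\ge c_0/\sqrt d .
\]
Moreover, $Q_x$ is continuous and $Q_x\le2/3$.
\label{lem:season}
\end{lem}

Averaged over the $\xi_k$, the direct effect is $Q_1(\pi)-Q_0(\pi)$. It is therefore at most $-c_0/\sqrt d$ for some fixed choice of the $\xi_k$, and Proposition \ref{prop:season} follows.

\begin{proof}[Proof of Lemma \ref{lem:season}]
Continuity holds because the chain is finite and its rates are continuous in $\pi$. The bound $2/3$ follows from $\frac{\mathrm d}{\mathrm dt}\E y_1\le2(1-\E y_1)-\E y_1$. In Steps 1 and 2 we fix $\theta=(\theta_1,\ldots,\theta_d)$ and write $P(\theta)=d^{-1}\sum_k\E y_k(\tau)$.

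\medskip\noindent\emph{Step 1: members of a cluster have nearly equal risks.} We show that
\begin{equation}
|\E y_j(\tau)-\E y_k(\tau)|\le100/d\qquad\text{for all }j,k.
\label{eq:within}
\end{equation}
Let $\mathcal L_t$ be the generator of the chain $\y(t)$, and let $A(\y)=y_j-y_k$. Then $\mathcal L_tA=-(1+F)A$. Define
\[
H(t,\y)=\E\Big[\exp\Big(-\int_t^\tau(1+F(t'))\dd t'\Big)\ \Big|\ \y(t)=\y\Big],
\]
which satisfies $(\partial_t+\mathcal L_t)H=(1+F)H$ and $H(\tau,\cdot)=1$.

Couple monotonically two chains that differ in one coordinate at time $t$. Each discrepancy creates new ones at rate at most $15/8$, and disappears at rate at least $1$. So the expected number of discrepancies at time $t'$ is at most $e^{7(t'-t)/8}$. Each changes $F$ by at most $15/(8d)$. Changing one coordinate of $\y$ therefore changes $H(t,\y)$ by at most
\begin{equation}
e^{-(\tau-t)}\int_t^\tau\frac{15}{8d}\,e^{7(t'-t)/8}\dd t'\le\frac3d\,e^{-(\tau-t)/8}.
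\label{eq:lip}
\end{equation}

In $(\partial_t+\mathcal L_t)(AH)$, the terms $\pm(1+F)AH$ cancel. What remains is the sum, over transitions, of the rate times the change in $A$ times the change in $H$. Only transitions of $j$ and $k$ contribute, and each has rate at most $2$. By \eqref{eq:lip},
\[
\big|\E A(\y(\tau))-\E[A(\y(0))H(0,\y(0))]\big|\le\int_0^\tau\frac{12}d\,e^{-(\tau-t)/8}\dd t\le\frac{96}d .
\]
Exchanging $y_j$ and $y_k$ preserves the baseline law, reverses the sign of $A$, and changes $H(0,\cdot)$ by at most $6/d$. So the baseline term is at most $3/d$ in absolute value, which proves \eqref{eq:within}.

\medskip\noindent\emph{Step 2: prevalence responds to fluctuations of order $d^{-1/2}$.} Write $\bar\theta=d^{-1}\sum_k\theta_k=1+\zeta/\sqrt d$, and suppose that $|\zeta|\le1/\varepsilon$. Below, $C$ and the constants in $O(\cdot)$ are absolute. The terms $o(1)$ vanish as $d\to\infty$ for fixed $\varepsilon$, uniformly in $\theta$ and $\pi$.

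The drift of $S$ is $(R\bar\theta-1)S-RS^2$. Its squared jumps accumulate at rate
\[
d^{-2}\sum_k\theta_k^2\,[RS(1-y_k)+y_k]\le4S/d .
\]
So the moments $m_i(t)=\E S(t)^i$ satisfy
\[
m_1'=(R\bar\theta-1)m_1-Rm_2,\qquad m_2'\le2(R\bar\theta-1)m_2+4m_1/d .
\]
Let $\Phi(t)=\exp\int_0^t(R\bar\theta-1)$ and $\Phi_0(t)=\exp\int_0^t(R-1)$. Since $d^{-1/2}\int_0^\tau R=\varepsilon+o(1)$, we have $e^{-2}\le\Phi/\Phi_0\le e^2$ for large $d$. Also $\Phi_0(\tau)=\tau_1$, and the integrals of $\Phi_0$ and $1/\Phi_0$ over $[0,\tau]$ are each at most $3\tau_1$.

The first equation gives $m_1\le\iota\bar\theta\Phi$. We have $m_2(0)\le C(\iota^2+\iota/d)$ and $1/d\le\tau_1/d=\iota$. The inequality for $m_2$ then gives
\[
\frac{m_2(t)}{\Phi(t)^2}\le m_2(0)+\frac{4\iota\bar\theta}{d}\int_0^\tau\frac{\mathrm dt'}{\Phi(t')}\le C\iota^2 .
\]
Returning to the first equation and using $\iota\tau_1=\varepsilon^2$,
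\[
\frac{m_1(\tau)}{\Phi(\tau)}=\iota\bar\theta-\int_0^\tau\frac{Rm_2}{\Phi}\dd t=\iota\,[\bar\theta+O(\varepsilon^2)] .
\]
Now $\iota\Phi(\tau)=\varepsilon^2e^{\varepsilon\zeta+o(1)}$, and $P(\theta)=m_1(\tau)/\bar\theta+O(1/d)$ by \eqref{eq:within}. Hence
\begin{equation}
P(\theta)=\varepsilon^2\big[e^{\varepsilon\zeta}+O(\varepsilon^2)\big]+o(1)\qquad\text{when }|\zeta|\le1/\varepsilon .
\label{eq:prev}
\end{equation}

\medskip\noindent\emph{Step 3: the influence of one subject.} Now let the $x_k$ and $\xi_k$ be random. Then $\E\zeta=0$, $\E\zeta^2\ge1/500$ and $\E\zeta^6\le C$. The event $|\zeta|>1/\varepsilon$ contributes $O(\varepsilon^5)$ to $\E|\zeta|$ and $O(\varepsilon^4)$ to $\E\zeta^2$. Off this event, $e^{\varepsilon\zeta}=1+\varepsilon\zeta+O(\varepsilon^2\zeta^2)$. Since $0\le P\le1$, equation \eqref{eq:prev} gives
\[
\E[\zeta P(\theta)]=\varepsilon^3\,\E\zeta^2+O(\varepsilon^4)+o(1).
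\]
Fix $\varepsilon$ small enough that this is at least $\varepsilon^3/1000$ for all large $d$.

Let $\psi(u)=\E P(u,\theta_2,\ldots,\theta_d)$. It is nondecreasing by the monotone coupling. Let $\theta^-=e^{2\gamma}/\kappa_\pi$, $\theta^\circ=e^\gamma/\kappa_\pi$ and $\theta^+=1/\kappa_\pi$. By the symmetry of $P$, and because $\E\theta_1=1$ and $|\theta_1-1|\le1$,
\[
\E[\zeta P(\theta)]=\sqrt d\ \E\big[(\theta_1-1)\big(\psi(\theta_1)-\psi(\theta^-)\big)\big]\le\sqrt d\,\big[\psi(\theta^+)-\psi(\theta^-)\big].
\]
If subject 1 is untreated, $\theta_1$ is uniform on $\{\theta^\circ,\theta^+\}$. If subject 1 is treated, it is uniform on $\{\theta^-,\theta^\circ\}$. By \eqref{eq:within},
\[
Q_0(\pi)-Q_1(\pi)\ge\frac{\psi(\theta^+)-\psi(\theta^-)}2-\frac{200}d\ge\frac{\varepsilon^3}{2000\sqrt d}-\frac{200}d .
\]
The lemma follows with $c_0=\varepsilon^3/4000$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}
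\label{sec:minimax}

The upper bound is Corollary \ref{cor:cyclic} with $p=1/2$, $q=\mu=D=1$ and $M=4$. For the lower bound, fix $d$ as in Lemma \ref{lem:season}, and let $T_d=\tau+1$ and $\epsilon_d=c_0/(4\sqrt d)$. We construct two priors on $\mathcal C(n,d,T_d)$ that separate the values of $SE$ but give nearly the same distribution of data.

\medskip\noindent\emph{The two priors.} Let $n_0$ and $n_1$ be the sizes of the arms, and let $\pi=n_1/n$. Partition the subjects uniformly at random into clusters of size $d$, and draw the $\xi_k$ as in Section \ref{sec:season}. Until time $\tau$, use the seasonal dynamics with this value of $\pi$, and set $\sigma_0=\sigma_1=1$. This is permitted because $\pi$ enters only through $\W$.

After time $\tau$, the contact rates between subjects are zero, and one further source has contact rate $4$ with every subject. Contacts remain $(4,d)$-diffuse. Let $(\sigma_0,\sigma_1)$ equal $(1,0)$ in the first half of $(\tau,\tau+1]$ and $(0,1)$ in the second half. By choosing the infectiousness of the new source in each half, we can give the subjects of arm $x$ who are susceptible at $\tau$ any risk in $[0,1-e^{-2}]$ of infection by $T_d$. Draw $u_0$ and $u_1$ independently and uniformly from $[0,\epsilon_d]$.
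\begin{itemize}
\item Under prior A, baseline infections are as in Section \ref{sec:season}, and the final risk in arm $x$ is $u_x$.
\item Under prior B, nobody is infected at baseline, and hence nobody is infected at $\tau$. The final risk in arm $x$ is $Q_x(\pi)+(1-Q_x(\pi))u_x$, which is less than $1-e^{-2}$.
\end{itemize}
Under A, treatment does not affect the response to exposure before $\tau$, so $SE\ge-\epsilon_d$. Under B, Lemma \ref{lem:season} gives $SE\le Q_1(\pi)+\epsilon_d-Q_0(\pi)\le-3\epsilon_d$.

\medskip\noindent\emph{The data cannot distinguish the priors.} Let $\delta_n$ be the maximum, over allocations $\x$, of the total variation distance between the laws of $\Y$ given $\X=\x$ under A and B. We claim that $\delta_n\to0$.

Both laws are invariant under permutations within arms. It therefore suffices to compare the numbers of cases in the two arms. Under either prior, the number in arm $x$ can be written as
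\begin{equation}
I_x+\mathrm{Binomial}(n_x-I_x,\,u_x),
\label{eq:counts}
\end{equation}
where $(I_0,I_1)$ is independent of $(u_0,u_1)$, and the two binomial terms are independent given $(I_0,I_1)$. Under A, $I_x$ is the number infected in arm $x$ at time $\tau$. Under B, we may take the $I_x$ to be independent Binomial($n_x,Q_x(\pi)$) variables.

Take any sequence of allocations with $n\to\infty$. After passing to a subsequence, we may assume that $\pi\to\pi^*$, and that each $n_x$ is constant or tends to infinity. At most one is constant. Under A, any fixed number of subjects lie in distinct clusters with probability tending to one. The treatments of the other members of those clusters converge in law to independent Bernoulli($\pi^*$) variables. So the statuses of these subjects at $\tau$ are asymptotically independent, with infection probability $Q_x(\pi^*)$ in arm $x$. The Bernoulli trials that define $I_x$ under B have the same limit. Consequently, under both priors, $I_x$ converges in law to Binomial($n_x,Q_x(\pi^*)$) in an arm of constant size. In a growing arm, Chebyshev's inequality gives $I_x/n_x\to Q_x(\pi^*)$ in probability.

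If $u$ is uniform on $[0,\epsilon_d]$, the relation between the beta and binomial distributions gives
\[
\Pr\big(\mathrm{Binomial}(r,u)=i\big)=\frac{\Pr\big(\mathrm{Binomial}(r+1,\epsilon_d)>i\big)}{\epsilon_d\,(r+1)} .
\]
By the law of large numbers, the total variation distance between this law and the uniform law on the integers in $[0,\epsilon_dr]$ tends to zero as $r\to\infty$. Recall that $Q_x\le2/3$. In a growing arm, the conditional law of \eqref{eq:counts} given $(I_0,I_1)$ therefore approaches the uniform law on the integers in
\[
\Big[\,n_xQ_x(\pi^*),\ \ n_xQ_x(\pi^*)+\epsilon_d\,n_x\big(1-Q_x(\pi^*)\big)\Big],
\]
in the sense that their total variation distance tends to zero in probability. This uniform law depends on neither $(I_0,I_1)$ nor the prior. In an arm of constant size, \eqref{eq:counts} takes finitely many values and has the same limit law under both priors. So the two joint laws are within $o(1)$ of the same product law. Every sequence of allocations has such a subsequence, and hence $\delta_n\to0$.

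\medskip\noindent\emph{Conclusion.} For any design, the laws of $(\X,\Y)$ under A and B are within $\delta_n$ in total variation. For any estimator $\widehat S$,
\[
\E_A|\widehat S-SE|+\E_B|\widehat S-SE|\ge\epsilon_d\Big[{\Pr}_A(\widehat S\le-2\epsilon_d)+{\Pr}_B(\widehat S>-2\epsilon_d)\Big]\ge\epsilon_d(1-\delta_n).
\]
The worst-case error is at least the average of these two Bayes risks. Thus $\mathcal R(n,d,T_d)\ge\epsilon_d(1-\delta_n)/2$, and the theorem holds with $c_1=c_0/8$. \qed

\begin{thebibliography}{99}

\bibitem[Br\'emaud(1981)]{bremaud1981}
P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem[Broder(1997)]{broder1997}
A. Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, pages 21--29. IEEE, 1997.

\bibitem[Cai et~al.(2021a)]{cai2021a}
X. Cai, W. W. Loh, and F. W. Crawford. Identification of causal intervention effects under contagion. \emph{Journal of Causal Inference}, 9:9--38, 2021a.

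\bibitem[Cai et~al.(2021b)]{cai2021b}
X. Cai, E. Kenah, and F. W. Crawford. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493, 2021b.

\bibitem[Catoni(2007)]{catoni2007}
O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem[Eck et~al.(2022)]{eck2022}
D. J. Eck, O. Morozova, and F. W. Crawford. Randomization for the susceptibility effect of an infectious disease intervention. \emph{Journal of Mathematical Biology}, 85, 2022. First posted in 2018 as arXiv:1808.05593.

\bibitem[Greenwood and Yule(1915)]{greenwood1915}
M. Greenwood and G. U. Yule. The statistics of anti-typhoid and anti-cholera inoculations, and the interpretation of such statistics in general. \emph{Proceedings of the Royal Society of Medicine}, 8:113--194, 1915.

\bibitem[Halloran and Struchiner(1995)]{halloran1995}
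M. E. Halloran and C. J. Struchiner. Causal inference in infectious diseases. \emph{Epidemiology}, 6:142--151, 1995.

\bibitem[Halloran et~al.(1997)]{halloran1997}
M. E. Halloran, C. J. Struchiner, and I. M. Longini. Study designs for evaluating different efficacy and effectiveness aspects of vaccines. \emph{American Journal of Epidemiology}, 146:789--803, 1997.

\bibitem[Halloran et~al.(2010)]{halloran2010}
M. E. Halloran, I. M. Longini, and C. J. Struchiner. \emph{Design and Analysis of Vaccine Studies}. Springer, 2010.

\bibitem[Harris(1978)]{harris1978}
T. E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Annals of Probability}, 6:355--378, 1978.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hudgens and Halloran(2008)]{hudgens2008}
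M. G. Hudgens and M. E. Halloran. Toward causal inference with interference. \emph{Journal of the American Statistical Association}, 103:832--842, 2008.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev1983}
K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11:286--295, 1983.

\bibitem[Kandiros et~al.(2026)]{kandiros2026}
V. Kandiros, C. Harshaw, and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

\bibitem[Last and Penrose(2011)]{last2011}
G. Last and M. D. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. \emph{Stochastic Processes and their Applications}, 121:1588--1606, 2011.

\bibitem[Last and Penrose(2017)]{last2017}
G. Last and M. D. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[LeSage and Pace(2009)]{lesage2009}
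J. LeSage and R. K. Pace. \emph{Introduction to Spatial Econometrics}. CRC Press, 2009.

\bibitem[Leung(2022)]{leung2022}
M. P. Leung. Causal inference under approximate neighborhood interference. \emph{Econometrica}, 90:267--293, 2022.

\bibitem[Li and Wager(2022a)]{li2022a}
S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics}, 50:2334--2358, 2022a.

\bibitem[Li and Wager(2022b)]{li2022b}
S. Li and S. Wager. Network interference in micro-randomized trials. arXiv:2202.05356, 2022b.

\bibitem[Morozova et~al.(2018)]{morozova2018}
O. Morozova, T. Cohen, and F. W. Crawford. Risk ratios for contagious outcomes. \emph{Journal of the Royal Society Interface}, 15:20170696, 2018.

\bibitem[Rinta-Kokko et~al.(2009)]{rinta2009}
H. Rinta-Kokko, R. Dagan, N. Givon-Lavi, and K. Auranen. Estimation of vaccine efficacy against acquisition of pneumococcal carriage. \emph{Vaccine}, 27:3831--3837, 2009.

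\bibitem[S\"avje et~al.(2021)]{savje2021}
F. S\"avje, P. M. Aronow, and M. G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49:673--701, 2021.

\bibitem[Seldin et~al.(2012)]{seldin2012}
Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. \emph{IEEE Transactions on Information Theory}, 58:7086--7093, 2012.

\bibitem[Stensrud and Smith(2023)]{stensrud2023}
M. J. Stensrud and L. H. Smith. Identification of vaccine effects when exposure status is unknown. \emph{Epidemiology}, 34:216--224, 2023.

\bibitem[Struchiner and Halloran(2007)]{struchiner2007}
C. J. Struchiner and M. E. Halloran. Randomization and baseline transmission in vaccine field trials. \emph{Epidemiology and Infection}, 135:181--194, 2007.

\end{thebibliography}

\end{document}
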